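# THE PRICE OF REFITTING AT EVERY TEST POINT: SHARP RATES FOR SUB-DATA SELECTION IN KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies kernel ridge regression that is refitted, for each test point, on sub-data chosen for that point. A recent method samples the sub-data in proportion to the absolute equivalent kernel in order to reduce the prediction variance. We ask whether such informative sub-data can be worse than a simple random sample of the same size $n$, and by how much. For kernels with eigenvalues of order $j^{-k}$, the worst-case integrated mean squared error of the optimally tuned method has exact order $n^{-(k-1)/k}$, against $n^{-k/(k+1)}$ for random sampling. The loss persists when 99% of the sampling probability is uniform. The same mechanism operates for the Gaussian kernel with high-dimensional Gaussian covariates. There, refitting on a generic fixed fraction of nearest neighbors does not improve on the worst-case order of the sample mean, for any polynomial sample size and power-law tuning. A correction that uses the same sub-data restores the random sampling rate in both settings.

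## 1 INTRODUCTION

When a data set is too large for one kernel fit, a common remedy is to wait for the test point, select observations relevant to it, and fit the model to those alone. This idea underlies local learning (Bottou & Vapnik, 1992), local Gaussian process approximation (Gramacy & Apley, 2015) and test-time fine-tuning (Hübotter et al., 2025). Anonymous (n.d.) proposed a version for regression in a reproducing kernel Hilbert space (RKHS). Observations are sampled in proportion to their absolute weights in a pilot prediction at the test point, and ordinary kernel ridge regression (KRR) is applied to the sample.

Existing theory suggests that this should be safe. In fixed dimension, localized kernel methods attain optimal or nearly optimal rates (Meister & Steinwart, 2016; Allison et al., 2026). For eigenvalues of order $j^{-k}$, KRR under simple random sampling (SRS) has integrated mean squared error (IMSE) of order $n^{-k/(k+1)}$ (Caponnetto & De Vito, 2007). Ma et al. (2023) showed that unweighted KRR keeps this rate, up to a logarithm, under any sampling distribution with a bounded likelihood ratio. Their sampling distribution, however, is the same for all test points. Amplification of bias is known for misspecified models, through the likelihood ratio (Amortila et al., 2024) or, in the supremum norm, through the dimension (Lattimore et al., 2020).

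This article asks what it costs to let the sampling distribution depend on the test point, when the model is well specified and the loss is the IMSE. To our knowledge, this cost has not been determined.

We show that it is exactly one unit of eigenvalue decay: $k$ is replaced by $k-1$ in the SRS rate. The exponent $(k-1)/k$ is familiar from worst-case estimation at a single point (e.g., Tuo & Zou, 2024), and our upper bound integrates a bound of that kind. Under SRS the IMSE is much smaller, because the least favorable function changes with the point. Our main finding is that informative sampling can make *one function nearly least favorable at all test points at once*. We establish this for the weights of Anonymous (n.d.) on a constructed kernel, and then find the same source of bias for nearest neighbors with the standard Gaussian kernel.

Section 2 defines the estimators and a correction. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

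## 2 Regularization with Test-Dependent Sub-data

Let $y_i=f(X_i)+\epsilon_i$, where the $X_i$ are i.i.d. from $\pi$. The errors are i.i.d., independent of the covariates, with mean zero and variance $\sigma^2>0$. The kernel satisfies $K(x,x)\le1$ and $K(x,x')=\sum_j\mu_j\psi_j(x)\psi_j(x')$, with $\psi_j$ orthonormal in $L^2(\pi)$. We denote the RKHS by $\mathscr H$ and its unit ball by $\mathscr F$. Norms and inner products without a subscript are those of $L^2(\pi)$, and $c,C$ denote positive constants that may change from line to line. Define
$$\mathrm{IMSE}(\hat f,f)=\int\mathbb E\{\hat f(x)-f(x)\}^2\,d\pi(x).$$
The KRR fit to $n$ observations with tuning parameter $\nu>0$ is
$$\arg\min_{h\in\mathscr H}\ \frac1n\sum_{i=1}^n\{y_i-h(X_i)\}^2+\nu\|h\|_{\mathscr H}^2.\tag{1}$$
Write $K_x=K(x,\cdot)$, $T_\omega=\int K_u\otimes K_u\,d\omega(u)$ and $T=T_\pi$. The equivalent kernel and the effective dimension are
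$$q_x=(T+\lambda)^{-1}K_x,\qquad d(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda}=\int q_x(x)\,d\pi(x).$$

### 2.1 Equivalent-Kernel Resampling

Anonymous (n.d.) divide $N$ observations into $L$ clusters. A cluster is sampled with probability proportional to $|(T_L+\lambda)^{-1}K_x|$ evaluated at its center, where $T_L$ is the empirical operator of the centers. For $L=N\to\infty$, this gives the case $\alpha=1$ of the density
$$w_x=1-\alpha+\alpha\,\frac{|q_x|}{\int|q_x|\,d\pi},\qquad 0\le\alpha\le1,\tag{2}$$
with $w_x=1$ if $q_x=0$. The case $\alpha=0$ is SRS.

The *refitted estimator* $\hat f_\lambda(x)$ draws $n$ independent covariates from $w_x\pi$ together with their responses, computes (1) with $\nu=\lambda$, and evaluates the fit at $x$. It may be averaged over a fixed number $B$ of independent draws. We work with this large-pool version and return to finite $N$ in Corollary 1.

By convexity of $1/w$ and the Cauchy–Schwarz inequality, the densities (2) satisfy
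$$\int q_x^2/w_x\,d\pi\le C_0\|q_x\|^2\quad\text{for all }x\tag{3}$$
with $C_0=1$, where $0/0=0$. Any family of densities with $w_x\ge1/C_0$ also satisfies (3).

### 2.2 Proposed Correction

Algorithm 1 uses the local fit to estimate the value at $x$ of the global ridge approximation to $f$. It applies the classical idea of undersmoothing a plug-in estimator of a linear functional (Goldstein & Messer, 1992). It needs the covariate distribution but no further responses.

**Algorithm 1** Smoothed Refitting

**Require:** test point $x$, sub-data of size $n$ selected for $x$, tuning parameter $\lambda$

1. **Undersmoothing.** Compute the fit (1) with $\nu=1/n$, and call it $\hat h_x$.
2. **Smoothing.** Return $\check f_\lambda(x)=\int q_x\hat h_x\,d\pi$.

## 3 Theoretical Results

### 3.1 Deterministic and Stochastic Errors

The first lemma reduces the analysis to population quantities. Part (i) is close to a bound of Mourtada & Rosasco (2022).

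**Lemma 1.** *Let $f\in\mathscr F$, and let $\hat h$ be the fit (1) with covariates i.i.d. from $\omega$. For $u\in\mathscr H$, put*
$$g=(T_\omega+\nu)^{-1}u,\quad b=-\nu\langle f,g\rangle_{\mathscr H},\quad v=\int g^2d\omega,\quad e=\langle\hat h-f,u\rangle_{\mathscr H}.$$

*(i) $\mathbb Ee^2\le\max(\nu,\sigma^2/n)\{1+(n\nu)^{-1}\}\langle u,g\rangle_{\mathscr H}$.*

*(ii) $\mathbb E\{\mathbb E(e\mid X_1,\dots,X_n)-b\}^2\le4v/n$.*

*(iii) If $n\nu\ge4$, then $\operatorname{Var}(e)\ge\sigma^2v/(4n)$. This bound, with $v$ unchanged, also holds for the fit with any smaller tuning parameter.*

We call $b$ the deterministic error. By (ii), $b^2\le2(\mathbb Ee)^2+8v/n$. Hence, when $n\nu\ge4$, the average $\bar e$ of $B$ independent copies of $e$ satisfies
$$\mathbb E\bar e^2\ge c(\sigma,B)\,(b^2+v/n).\tag{4}$$

**Lemma 2.** *Take $\omega=w\pi$, $u=K_x$ and $\nu=\lambda$. For every $h\in\mathscr H$,*
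$$\langle g-q_x,h\rangle+\lambda\langle g-q_x,h\rangle_{\mathscr H}=-\int(w-1)gh\,d\pi.\tag{5}$$
*For an eigenpair $(\mu,\psi)$ and $f=\sqrt\mu\,\psi$,*
$$b=\sqrt\mu\,\frac{\lambda}{\lambda+\mu}\Big\{\int(w-1)g\psi\,d\pi-\psi(x)\Big\}.\tag{6}$$
*Suppose also that, for all $h,h'\in\mathscr H$,*
$$\int wh^2d\pi+\lambda\|h\|_{\mathscr H}^2\ge c\|h\|^2,\qquad\Big|\int(w-1)hh'\,d\pi\Big|\le C\|h\|\|h'\|.\tag{7}$$
*Then $\|q_x\|/(1+C)\le\|g\|\le(1+C/c)\|q_x\|$.*

The term $\psi(x)$ in (6) gives the usual ridge bias. The integral is caused by selection, and it can be as large as $\|q_x\|$, which is typically of order $\sqrt{d(\lambda)}$.

### 3.2 Asymptotic Rate and Tuning with Equivalent-Kernel Resampling

**Theorem 1.** *Assume $\mu_j\le Cj^{-k}$ with $k>1$, take $\lambda=1/n$, and suppose that (3) holds with $C_0\ge1$. Then*
$$\sup_{f\in\mathscr F}\mathrm{IMSE}(\hat f_\lambda,f)\le2C_0\max(1,\sigma^2)\frac{d(1/n)}n=O\big(n^{-(k-1)/k}\big).$$

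Our main result is that no tuning improves this rate.

**Theorem 2.** *For every $k>1$ there exist a kernel on $[0,1]$, with $\pi$ uniform, $|\psi_j|\equiv1$ and $\mu_j\asymp j^{-k}$, and a function $f_0\in\mathscr F$ with the following property. For the weights (2) with any fixed $\alpha\in(0,1]$ and $B$, there is $c>0$ such that, for all large $n$,*
$$\inf_{\lambda>0}\sup_{f\in\mathscr F}\mathrm{IMSE}(\hat f_\lambda,f)\ge c\,n^{-(k-1)/k},\qquad\inf_{\lambda>0}\mathrm{IMSE}(\hat f_\lambda,f_0)\ge c\,\frac{n^{-(k-1)/k}}{\log^2n}.$$

For $k=2$, the rate falls from $n^{-2/3}$ to $n^{-1/2}$. As $k\downarrow1$, the exponent tends to $0$, while that of SRS tends to $1/2$. When $\alpha=0.01$, each $w_x\pi$ has likelihood ratio at most $1/0.99$. By Ma et al. (2023), any one of these distributions would give the SRS rate, up to a logarithm, if it were used at all test points. The loss comes entirely from matching the distribution to the point.

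**Corollary 1.** *Take the kernel and $f_0$ of Theorem 2, and let the errors be symmetric. Run the resampling method of Anonymous (n.d.) with $L=N\ge n^6$, fixed $B$ and $\lambda\asymp n^{-k/(k+1)}$. For some $c>0$, its output $\hat f$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\Big\{\|\hat f-f_0\|^2\ge c\,n^{-(k-1)/(k+1)}/\log^2n\Big\}\ge\tfrac12.$$

Since $\psi_j^2\equiv1$, this example meets the assumptions of Theorem 2 of Anonymous (n.d.) with their parameter $\beta=0$. The rate $O_p(n^{-k/(k+1)})$ stated there therefore requires further assumptions. Its proof treats the eigenfunctions as orthogonal under the sampling weights, and our bias comes from the omitted cross terms.

### 3.3 Asymptotic Rate and Tuning with Nearest Neighbors

Now let
$$\pi=N(0,I_p),\qquad K(x,x')=e^{-|x-x'|^2/(2p)},\qquad N=\lceil p^\gamma\rceil,\qquad n=\lfloor\theta N\rfloor,\tag{8}$$
with $\gamma>2$ and $\theta\in(0,1)$ fixed. Let $\hat f^{\rm NN}_\lambda(x)$ be the value at $x$ of the fit (1), with $\nu=\lambda$, to the $n$ nearest neighbors of $x$ among the $N$ observations.

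**Theorem 3.** *Fix $A>0$. There is a countable set $E\subset(0,1)$ such that, for every $\theta\notin E$, $\gamma>2$ and $\zeta\in\mathbb R$, the tuning $\lambda=Ap^{-\zeta}$ gives*
$$\liminf_{p\to\infty}\ p\,\sup_{f\in\mathscr F}\mathrm{IMSE}(\hat f^{\rm NN}_\lambda,f)>0.$$

Every $f\in\mathscr F$ has $|\nabla f|^2\le1/p$. By the Gaussian Poincaré inequality, the sample mean of the responses therefore already has IMSE $O(1/p)$. In contrast, KRR on $n$ random observations with $\lambda=n^{-1/2}$ has IMSE $O(n^{-1/2})=O(p^{-\gamma/2})$ (Mourtada & Rosasco, 2022).

The cause is a selection effect of the kind described by Berkson (1946). Among the neighbors of $x$, the norm $|X|$ is correlated with the coordinate of $X$ along $x$. An unfitted radial component of $f$ is partly attributed to that coordinate. The coordinate is of order one on the data but of order $\sqrt p$ at $x$, so the error is magnified at every typical test point.

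### 3.4 Asymptotic Rate and Tuning under the Proposed Correction

**Theorem 4.** *(a) If the sub-data are sampled from densities satisfying (3), then*
$$\sup_{f\in\mathscr F}\mathrm{IMSE}(\check f_\lambda,f)\le\frac\lambda2+4C_0\max(1,\sigma^2)\frac{d(\lambda)}n.$$
*This is $O(n^{-k/(k+1)})$ when $\mu_j\le Cj^{-k}$, $k>1$ and $\lambda=n^{-k/(k+1)}$.*

*(b) In model (8), with nearest-neighbor sub-data, any $\theta\in(0,1)$ and $\lambda=n^{-1/2}$, we have $\sup_{f\in\mathscr F}\mathrm{IMSE}(\check f_\lambda,f)=O(n^{-1/2})$.*

Thus the selected responses contain enough information, and the loss is due to the refit. Standard inverse-probability weighting also gives the rate in (a). It is unavailable in (b), where some observations are never selected.

## 4 Discussion

Selection rules are often judged by a pointwise criterion such as $\langle K_x,(T_\omega+\lambda)^{-1}K_x\rangle_{\mathscr H}$, a rescaled population version of the Gaussian process posterior variance. Appendix A shows that the weights (2) never increase this criterion at any point, yet they can worsen the worst-case IMSE by a power of $n$. Pointwise criteria cannot detect whether the biases at different test points are caused by the same function.

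Theorem 2 is a worst-case statement over kernels, and it does not exclude gains for particular kernels, such as Sobolev kernels in fixed dimension. The lower bounds concern deterministic tuning. We do not know whether the exceptional set in Theorem 3 can be removed. We have not studied the computational cost of Algorithm 1 or the effect of estimating $\pi$ in it.

## REFERENCES

R. Allison, T. Maciazek, and A. Stephenson. The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267, 2026.

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.

Anonymous. Optimal sub-data selection for nonparametric function estimation in kernel learning with large-scale data. Manuscript under review, n.d.

J. Berkson. Limitations of the application of fourfold table analysis to hospital data. *Biometrics Bulletin*, 2, 1946.

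L. Bottou and V. Vapnik. Local learning algorithms. *Neural Computation*, 4, 1992.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

L. Goldstein and K. Messer. Optimal plug-in estimators for nonparametric functional estimation. *Annals of Statistics*, 20, 1992.

R. Gramacy and D. Apley. Local Gaussian process approximation for large computer experiments. *Journal of Computational and Graphical Statistics*, 24, 2015.

J. Hübotter, S. Bongni, I. Hakimi, and A. Krause. Efficiently learning at test-time: Active fine-tuning of LLMs. In *ICLR*, 2025.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

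C. Ma, R. Pathak, and M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51, 2023.

M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. *Journal of Machine Learning Research*, 17, 2016.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

R. Tuo and L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv preprint, 2024.

# A PROOF OF THEOREM 1

We use the variational formula
$$\langle u,(T_\omega+\nu)^{-1}u\rangle_{\mathscr H}=\sup_{h\in\mathscr H}\Big\{2\langle u,h\rangle_{\mathscr H}-\int h^2d\omega-\nu\|h\|_{\mathscr H}^2\Big\}.\tag{9}$$
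Let $g_x=(T_{w_x\pi}+\lambda)^{-1}K_x$. Since $h(x)=\langle q_x,h\rangle+\lambda\langle q_x,h\rangle_{\mathscr H}$, completing the two squares in (9) and using (3) gives
$$g_x(x)\le\int q_x^2/w_x\,d\pi+\lambda\|q_x\|_{\mathscr H}^2\le C_0\,q_x(x).\tag{10}$$
Apply Lemma 1(i) with $u=K_x$ and $\nu=\lambda=1/n$, and integrate over $x$. Averaging over $B$ draws cannot increase the mean squared error. Finally, $d(\lambda)\le\sum_j\min(1,\mu_j/\lambda)\le C\lambda^{-1/k}$. □

# B PROOF OF THEOREM 2

### B.1 Construction of the Kernel

The binary digits of a uniform variable give a sequence of independent signs. Fix an integer $R\ge3$, to be chosen later, and label the signs $\eta_r$ and $\xi_{r,i}$ for $r\ge1$ and $1\le i\le R^r$.

Block $r$ of the eigenfunctions consists of $\eta_r$ and the $D_r=\binom{R^r}2$ functions $\eta_r\xi_{r,i}\xi_{r,j}$, $i<j$. They all have eigenvalue $M_r=c_0D_r^{-k}$, with $c_0$ chosen so that $K(x,x)=1$. Since $R^2\le D_{r+1}/D_r\le2R^2$, we have $\mu_j\asymp j^{-k}$.

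The kernel and $\pi$ are invariant under coordinatewise multiplication by a sign sequence. We therefore work at the test point whose signs are all $+1$ and drop the subscript $x$. If $b_r$ is the deterministic error there for $f=\sqrt{M_r}\eta_r$, then the deterministic error at a general $x$ is $b_r\eta_r(x)$. In B.2–B.4, $\mathbb E$ denotes integration under $\pi$, except for the limiting variables in Lemma 3.

Define
$$\chi_r=D_r^{-1/2}\sum_{i<j}\xi_{r,i}\xi_{r,j},\quad F_r=\eta_r\chi_r,\quad s_r=\frac{M_r}{M_r+\lambda},\quad t_r=s_r\sqrt{D_r},\quad t^2=\sum_rt_r^2.$$
Then
$$q=\sum_r(t_rF_r+s_r\eta_r),\qquad\sum_rs_r^2\le t^2/D_1,\qquad t\le\|q\|\le\sqrt2\,t.$$
As $R^r\to\infty$, $\chi_r$ converges in law to $\chi=(Z^2-1)/\sqrt2$, where $Z$ is standard normal.

Let $r_0$ be the largest $r$ with $M_r\ge\lambda$. If there is none, set $r_0=0$. For $r\le r_0$ we have $s_r\in[1/2,1]$, so $t_r\le2R^{-(r_0-r)}t_{r_0}$. For $r>r_0$ we have $s_r\in[M_r/(2\lambda),M_r/\lambda]$, so $t_r\le2R^{-(r-r_0-1)}t_{r_0+1}$. Hence
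$$\sum_{r\notin\{r_0,r_0+1\}}t_r^2\le\frac{4t^2}{R^2-1},\qquad\max_rt_r\ge t/2.\tag{11}$$

### B.2 Norm Bounds

Put $\bar w=|q|/\mathbb E|q|$, so that $w-1=\alpha(\bar w-1)$. Every $h\in\mathscr H$ has degree at most three in the signs. Bonami's inequality (O'Donnell, 2014, Chapter 9) gives $\mathbb Eh^4\le9^3\|h\|^4$. By the Paley–Zygmund inequality, $\pi(|h|\ge\|h\|/2)\ge c_1$ for an absolute constant $c_1>0$.

Let $r$ maximize $t_r$. Conditioning on all signs except the $\xi_{r,i}$ gives
$$\pi(|q|\le\delta_1t)\le\sup_a\pi(|\chi_r-a|\le2\delta_1).$$
The law of $\chi$ is continuous, so the distribution functions of $\chi_r$ converge uniformly. The right side is thus at most $c_1/2$ for a small absolute $\delta_1$ and all $R\ge R_0$. It follows that $\mathbb E|q|\ge\delta_1t/2$ and $\mathbb E|q|h^2\ge c_1\delta_1t\|h\|^2/8$. In particular, $\|\bar w\|\le C$. With Hölder's and Bonami's inequalities, we obtain
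$$\mathbb Ewh^2\ge c\|h\|^2,\qquad|\mathbb E(w-1)hh'|\le C\|h\|\|h'\|.\tag{12}$$
These constants do not depend on $R\ge R_0$, $\lambda$ or $\alpha$. Lemma 2 gives $\|g\|\asymp t$ with the same uniformity.

### B.3 Asymptotic Order for the Deterministic Error

The skewness of $\chi$ enters through the following lemma.

**Lemma 3.** *Let $I$ have one or two elements. For $r\in I$, let $\tau_r>0$, let $\eta_r$ be uniform signs, and let $\chi^{(r)}$ be copies of $\chi$, all independent. Put $Q=\sum_{r\in I}\tau_r\eta_r\chi^{(r)}$. Then the matrix $\Gamma_{rs}=\mathbb E\{|Q|\eta_r\eta_s\chi^{(s)}\}$ is nonsingular.*

*Proof.* Put $\Phi_m(a)=\mathbb E\{\operatorname{sgn}(\chi)(|\chi|-a)_+^m\}$ for $a\ge0$. We have $\Phi_1(0)=0$. Also $\Phi_1(a)>0$ for $a\ge1/\sqrt2$, because $\chi\ge-1/\sqrt2$. The density $p_\chi$ is decreasing on its support, so $\Phi_1''(a)=p_\chi(a)-p_\chi(-a)<0$ on $(0,1/\sqrt2)$. Thus $\Phi_1>0$ on $(0,\infty)$, and $\Phi_2(a)=2\int_a^\infty\Phi_1>0$ for all $a\ge0$.

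If $I=\{r\}$, then $\Gamma=\tau_r\Phi_2(0)>0$. If $I=\{1,2\}$, write $U=\tau_1\chi^{(1)}$ and $V=\tau_2\chi^{(2)}$. Averaging over the signs and using $\mathbb EU|V|=0$ gives
$$\tau_1\Gamma_{11}=\mathbb E\,U\max(|U|,|V|)=\mathbb E\,U(|U|-|V|)_+,$$
$$\tau_2\Gamma_{12}=\mathbb E\,|V|\operatorname{sgn}(U)\min(|U|,|V|)=-\mathbb E\,|V|\operatorname{sgn}(U)(|U|-|V|)_+.$$
The second quantity equals $-\tau_1\mathbb E\{|V|\Phi_1(|V|/\tau_1)\}\le0$. The sum of the two equals $\tau_1^2\,\mathbb E\Phi_2(|V|/\tau_1)>0$. The same argument applies to the other row, so $\Gamma\operatorname{diag}(\tau_1,\tau_2)$ is strictly diagonally dominant. □

We claim that there are $R\ge R_0$ and $\delta>0$ such that, for all $\lambda\le M_1$ and $\alpha\in(0,1]$,
$$\max_{r\in\{r_0,r_0+1\}}|\mathbb E(\bar w-1)g\eta_r|\ge\delta t.\tag{13}$$
Suppose not. Then the left side is $o(t)$ along a sequence of triples $(R,\lambda,\alpha)$ with $R\to\infty$. Relabel blocks $r_0,r_0+1$ as $1,2$. By (11), along a subsequence $(t_1,t_2)/t$ converges to a unit vector $(\tau_1,\tau_2)$. Put
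$$I=\{r\in\{1,2\}:\tau_r>0\},\qquad Q=\sum_{r\in I}\tau_rF_r,\qquad w^0=|Q|/\mathbb E|Q|.$$
Then $\|q/t-Q\|\to0$ and $\|\bar w-w^0\|\to0$.

*Step 1: the other blocks are negligible.* Let $P$ project onto the blocks outside $I$, and put $h=P(g-q)$. The functions $h$ and $Pg$ are independent of the blocks in $I$, and $\mathbb Eh=\mathbb E(w^0-1)=0$. Splitting $g=Pg+(g-Pg)$ therefore shows that $\mathbb E(w^0-1)gh=0$. By (5),
$$\|h\|^2\le|\mathbb E(\bar w-w^0)gh|\le C\|\bar w-w^0\|\,\|g\|\,\|h\|.$$
Thus $\|h\|=o(t)$. Since $\|Pq\|=o(t)$, we get $\|Pg\|=o(t)$.

*Step 2: the coefficients of $\eta_r$ are negligible.* For $r\in I$, taking $h=\eta_r$ in (5) gives
$$|\langle g,\eta_r\rangle-s_r|\le|\mathbb E(\bar w-1)g\eta_r|=o(t).$$
Hence $\langle g,\eta_r\rangle=o(t)$, and also $\mathbb E\bar wg\eta_r=o(t)$.

*Step 3: contradiction.* By uniqueness, $g$ is invariant under permutations of the $\xi_{r,i}$ within each block. It is therefore a combination of the $F_r$ and $\eta_r$. By Steps 1 and 2, along a further subsequence,
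$$g/t=\sum_{s\in I}a_sF_s+o(1)\quad\text{in }L^2,$$
where $a\ne0$ because $\|g\|\asymp t$. Step 2 now gives $\sum_{s\in I}a_s\mathbb E|Q|\eta_rF_s\to0$ for $r\in I$. Convergence in law and the bounded fourth moments yield $\Gamma a=0$. This contradicts Lemma 3 and proves (13).

Fix this $R$. For $\lambda\le M_1$, we have $M_{r_0}\asymp M_{r_0+1}\asymp\lambda$ and $t^2\asymp\lambda^{-1/k}$. Choose $\lambda_0\le M_1$ so that $\alpha\delta t\ge2$ for all $\lambda\le\lambda_0$. Then (6) and (13) give
$$\max(b_{r_0}^2,b_{r_0+1}^2)\ge c\,\alpha^2\lambda^{1-1/k},\qquad\lambda\le\lambda_0.\tag{14}$$

### B.4 Asymptotic Order for IMSE and Tuning

Let $f_0=\frac12\sum_rr^{-1}\sqrt{M_r}\,\eta_r\in\mathscr F$. Its deterministic error satisfies
$$b(x)=\tfrac12\sum_rr^{-1}b_r\eta_r(x),\qquad\|b\|^2=\tfrac14\sum_rr^{-2}b_r^2.\tag{15}$$

*Case $4/n\le\lambda\le\lambda_0$.* Here $r_0\le C\log n$. The first bound of the theorem follows from (4) and (14), with $f=\sqrt{M_r}\eta_r$. The second follows from (4), (14) and (15).

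*Case $\lambda>\lambda_0$.* By (12) and duality, $\sum_r\{\mathbb E(w-1)g\eta_r\}^2\le Ct^2\le C'$, uniformly in this range. Hence $|\mathbb E(w-1)g\eta_r|\le1/2$ for some $r\le4C'+1$. By (6), $|b_r|\ge c$ for that $r$. By (4) and (15), both risks are bounded below by a constant for large $n$.

*Case $\lambda<4/n$.* Keep the density $w$, and put $\nu=4/n$ and $g'=(T_{w\pi}+\nu)^{-1}K_x$. By (12) and Lemma 2 with parameter $\nu$,
$$\mathbb Ewg'^2\ge c\|g'\|^2\ge c\|(T+\nu)^{-1}K_x\|^2\ge c\,n^{1/k}.$$
By Lemma 1(iii), the variance is at least $cn^{1/k-1}$ at every $x$ and for every $f\in\mathscr F$. □

# C PROOF OF COROLLARY 1

The resamples for different $x$ may be coupled in any jointly measurable way. All $O_p$ bounds below hold for each $x$ with constants independent of $x$. Let $\omega=w_x\pi$ with $\alpha=1$, and let $\hat\omega$ be the sampling distribution on the pool.

By the variance bound for Hilbert–Schmidt averages, $\|T_N-T\|_{\rm op}=O_p(N^{-1/2})$. The resolvent identity then gives
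$$\|(T_N+\lambda)^{-1}K_x-q_x\|_\infty=O_p(\lambda^{-2}N^{-1/2}).$$
Moreover, $|q_x|\le1/\lambda$, and $\int|q_x|d\pi\ge c$ by B.2. Apply the same variance bound to the averages of $|q_x(X_i)|$ and $|q_x(X_i)|K_{X_i}\otimes K_{X_i}$. We obtain
$$\varrho:=\lambda^{-1}\|T_{\hat\omega}-T_\omega\|_{\rm op}=O_p(\lambda^{-3}N^{-1/2})=O_p(n^{-3/(k+1)}).$$

Let $\hat g,\hat b,\hat v$ be the quantities of Lemma 1 for $\hat\omega$, $u=K_x$ and $f=f_0$. By (10), $\lambda\|g\|_{\mathscr H}^2\le g(x)\le q_x(x)=d(\lambda)$. The resolvent identity gives
$$|\hat b-b(x)|\le\varrho\lambda\|g\|_{\mathscr H}\le\varrho\sqrt{\lambda d(\lambda)}.$$
If $\varrho\le1/2$, then $T_{\hat\omega}+\lambda\succeq(T_\omega+\lambda)/2$, so $\hat v\le\hat g(x)\le2d(\lambda)$.

Let $m(x)$ be the error of $\hat f(x)$ when all $\epsilon_i$ are set to zero. Lemma 1(ii) concerns only the covariates, so it applies conditionally on the pool. Hence
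$$m(x)-b(x)=O_p\big(n^{-1/(2k+2)}\sqrt{\lambda d(\lambda)}\big)=o_p(\|b\|),$$
since $\|b\|^2\ge c\lambda^{1-1/k}/\log^2n$ by (14) and (15). By Fubini's theorem, $\pi(|m-b|>\|b\|/4)\to0$ in probability. As in B.2, $\pi(|b|\ge\|b\|/2)\ge c_1$. Thus $\|m\|^2\ge c\|b\|^2$ with probability tending to one.

Given the covariates and the resamples, $\hat f-f_0-m$ is linear in the errors and hence symmetric. Its inner product with $m$ is nonnegative with conditional probability at least $1/2$. On that event, $\|\hat f-f_0\|\ge\|m\|$. □

# D PROOF OF THEOREM 3

### D.1 Reduction to Hermite Polynomials

Let $\mathrm{He}_i$ be the probabilists' Hermite polynomials, and put $h_i=\mathrm{He}_i/\sqrt{i!}$. Set $\kappa=\sqrt{1+4/p}$ and $\rho=(\kappa-1)/(\kappa+1)$, and define
$$\psi_0(x)=\kappa^{p/4}e^{-(\kappa-1)|x|^2/4},\qquad(\mathcal UF)(x)=\psi_0(x)F(\sqrt\kappa\,x).$$
The map $\mathcal U$ is an isometry of $L^2(\pi)$. By Mehler's formula (see Rasmussen & Williams, 2006, Section 4.3), it sends the span of the product Hermite polynomials of total degree $m$ to the eigenspace with eigenvalue
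$$M_m=(1-\rho)^p\rho^m\sim\mathrm e^{-1}p^{-m}.$$
We write $F_m$ for the degree-$m$ Hermite component of $F$.

For a set $S$, put $W=1_{\sqrt\kappa S}/\pi(S)$. With $\mathbb E$ denoting expectation over $u\sim N(0,I_p)$,
$$\pi(S)^{-1}\int_S(\mathcal UF)(\mathcal UF')\,d\pi=\mathbb EWFF'.$$
The Kullback–Leibler divergence between $N(0,\kappa I_p)$ and $N(0,I_p)$ is $O(1/p)$. Therefore $\pi(\sqrt\kappa S)-\pi(S)\to0$ uniformly in $S$.

Carbery & Wright (2001) proved that a nonzero polynomial $F$ of degree at most $\ell$, $\ell\ge1$, satisfies $\mathbb P\{|F(u)|\le\delta\|F\|\}\le C\ell\delta^{1/\ell}$, with $C$ absolute. Thus, for $\pi(S)\ge\theta/2$ and large $p$,
$$\mathbb EWF^2\ge c(\ell,\theta)\|F\|^2\qquad\text{if }\deg F\le\ell.\tag{16}$$
For general $F$, split $F=F'+F''$ into Hermite degrees at most $\ell=\max(\lfloor\zeta\rfloor,0)$ and degrees above $\ell$. Then
$$\mathbb EWF^2\ge\tfrac12c(\ell,\theta)\|F'\|^2-(2/\theta)\|F''\|^2,\qquad\lambda\|\mathcal UF\|_{\mathscr H}^2\ge(\lambda/M_{\ell+1})\|F''\|^2.$$
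If $\lambda\asymp p^{-\zeta}$, then $\lambda/M_{\ell+1}\to\infty$. For large $p$, we conclude that
$$\pi(S)^{-1}\int_Sh^2d\pi+\lambda\|h\|_{\mathscr H}^2\ge c\|h\|^2\qquad\text{for all }h\in\mathscr H.\tag{17}$$
Since $w=1_S/\pi(S)$ is bounded, both conditions in (7) hold.

Now let $S$ be the ball centered at $x$ whose boundary passes through the $(n+1)$-th nearest neighbor. Given $S$, the $n$ nearest neighbors, in random order, are i.i.d. from $w\pi$. Also, $\pi(S)$ has the $\mathrm{Beta}(n+1,N-n)$ distribution. Choose $\delta_p\to0$ so that
$$\big||x|^2/p-1\big|\le\delta_p,\qquad|\pi(S)-\theta|\le\delta_p$$
with probability tending to one when $x\sim\pi$. We apply Lemma 1 conditionally on $x$ and $S$. The limits below hold along every sequence $(x,S)$ satisfying these inequalities, and hence hold uniformly. Note that $\psi_0(x)\to1$.

Put $u_0=\sqrt\kappa x$ and $r_m=\lambda/M_m$. Write $q_x=\psi_0(x)\,\mathcal UQ$, $g=\psi_0(x)\,\mathcal UG$ and $t=\|Q\|$. Lemma 2 gives $\|G\|\asymp t$. The functions $W$, $Q$ and $G$ are invariant under orthogonal maps fixing $u_0$.

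### D.2 The Limiting Problem

Let $z=u^\top u_0/|u_0|$, let $u'$ be the component of $u$ orthogonal to $u_0$, and put
$$s=\frac{|u'|^2-(p-1)}{\sqrt{2(p-1)}}.$$
The pair $(z,s)$ converges, with all moments, to two independent standard normal variables. We have
$$|u-u_0|^2=\text{const}+\sqrt{2p}\,\{s-\sqrt2z+o_p(1)\}.$$
Consequently, $\mathbb EWP(z,s)\to\mathbb E_*W_*P(z,s)$ for every polynomial $P$. Here $\mathbb E_*$ refers to the limiting law, and
$$W_*=\theta^{-1}1\{a_1z+a_2s>\tau\},\qquad a_1=\sqrt{2/3},\qquad a_2=-\sqrt{1/3},\qquad\mathbb P(Z>\tau)=\theta.$$

*The function $Q$.* We have $Q=\sum_mZ_m/(1+r_m)$, where $Z_m$ is the reproducing kernel at $u_0$ of the degree-$m$ Hermite space. In coordinates aligned with $u_0$,
$$Z_m=\sum_{i=0}^mh_i(|u_0|)\,h_i(z)\,Z'_{m-i}(u'),$$
where $Z'_l$ is the corresponding kernel at the origin of $\mathbb R^{p-1}$. By Mehler's formula, $\|Z'_l\|^2$ is the coefficient of $y^l$ in $(1-y^2)^{-(p-1)/2}$, which is $O(p^{l/2})$. Hence
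$$p^{-m/2}Z_m=h_m(z)/\sqrt{m!}+o(1)\quad\text{in }L^2.$$
Since $\sum_mM_m\|Z_m\|^2=\psi_0(x)^{-2}$, we also have
$$\sum_{m\ge l}\|Z_m\|^2/(1+r_m)^2\le C\lambda^{-2}M_l.\tag{18}$$

Assume for now that $\zeta\ge1$, so that $\ell=\lfloor\zeta\rfloor\ge1$. Using $r_m\sim A\mathrm e\,p^{m-\zeta}$ and (18) with $l=\ell+2$, we get
$$t^2\asymp p^\ell+p^{2\zeta-\ell-1},\qquad Q/t=Q_*(z)+o(1)\ \text{ in }L^2,\qquad Q_*=\beta_\ell h_\ell+\beta_{\ell+1}h_{\ell+1}.\tag{19}$$
The unit vector $(\beta_\ell,\beta_{\ell+1})$ depends only on $A$, $\ell$ and the sign of $\zeta-\ell-1/2$.

*The function $G$.* Put $\Delta=(G-Q)/t$. By (5), $(1+r_m)\Delta_m=-\{(W-1)G\}_m/t$. The part of $\Delta$ of degree above $\ell$ therefore has norm $O(1/r_{\ell+1})\to0$. Rearranging (5) also gives, for every polynomial $F$,
$$\mathbb EW\Delta F+\sum_mr_m\langle\Delta_m,F_m\rangle=-\mathbb E(W-1)(Q/t)F.\tag{20}$$

The invariant polynomials of degree at most $\ell$ form the space
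$$\mathcal V=\operatorname{span}\{h_i(z)h_j(s):i+2j\le\ell\}.$$
The Gram matrix of these functions tends to the identity. Gram–Schmidt orthogonalization in order of $i+2j$ thus changes each by $o(1)$. The resulting function lies in Hermite degree $i+2j$: by averaging over the symmetry group, orthogonality to invariant polynomials of lower degree implies orthogonality to all polynomials of lower degree.

We have $r_m\to0$ for $m<\ell$. Also $r_\ell\to r_*$, where $r_*=A\mathrm e$ if $\zeta=\ell$ and $r_*=0$ otherwise. Hence (20), restricted to $F\in\mathcal V$, converges to the positive definite system
$$\mathbb E_*W_*\Delta_*F+r_*\mathbb E_*(\Pi\Delta_*)F=-\mathbb E_*(W_*-1)Q_*F,\qquad F\in\mathcal V.\tag{21}$$
Here $\Delta_*\in\mathcal V$, and $\Pi$ projects onto the terms with $i+2j=\ell$. It follows that $\Delta=\Delta_*(z,s)+o(1)$ in $L^2$.

### D.3 Asymptotic Order for the Deterministic Error

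Let $j=\lceil\ell/2\rceil$, and let $Y$ be the degree-$j$ orthonormal polynomial in the variable $(|u|^2-p)/\sqrt{2p}$, with positive leading coefficient. It does not depend on $x$, and it lies in Hermite degree $2j$ by the same averaging argument. Its coefficients converge to those of $h_j$. Thus $Y=h_j(s)+o(1)$ in $L^2$, and $Y(u_0)=o(p^{j/2})=o(t)$. By D.2,
$$t^{-1}\{\mathbb E(W-1)GY-Y(u_0)\}\to\Psi(\tau):=\mathbb E_*(W_*-1)(Q_*+\Delta_*)h_j(s).\tag{22}$$

The coefficients of (21) are real analytic in $\tau$, and its matrix is always invertible. Hence $\Psi$ is real analytic on $\mathbb R$. We show that it is not identically zero by letting $\tau\to-\infty$.

Let $\phi$ be the standard normal density. For each polynomial $P$, we have $\mathbb E_*(W_*-1)P=O\{|\tau|^C\phi(\tau)\}$. By (21), the coefficients of $\Delta_*$ obey the same bound. The contribution of $\Delta_*$ to $\Psi$ is therefore $O\{|\tau|^{2C}\phi(\tau)^2\}$. For the contribution of $Q_*$, use
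$$\mathbb E_*\{\mathrm{He}_i(z)\mathrm{He}_j(s)\mid a_1z+a_2s=y\}=a_1^ia_2^j\,\mathrm{He}_{i+j}(y),\qquad\int_\tau^\infty\mathrm{He}_m\phi=\mathrm{He}_{m-1}(\tau)\phi(\tau).$$
This gives
$$\Psi(\tau)=\frac{\phi(\tau)}\theta\sum_{i=\ell}^{\ell+1}\frac{\beta_ia_1^ia_2^j}{\sqrt{i!\,j!}}\,\mathrm{He}_{i+j-1}(\tau)+O\{|\tau|^{2C}\phi(\tau)^2\}.$$
The sum is a nonzero polynomial, since its two terms have different degrees. Thus $\Psi\not\equiv0$, and $\Psi$ has at most countably many zeros. As $\zeta$ varies, only countably many triples $(\ell,r_*,Q_*)$ occur. Let $E$ be the set of all $\theta$ corresponding to a zero of any of these functions.

For $\theta\notin E$ and $f=\sqrt{M_{2j}}\,\mathcal UY\in\mathscr F$, equations (6) and (22) give
$$b^2\asymp M_{2j}\min(1,r_{2j})^2\,t^2.$$
If $\ell$ is odd, then $2j=\ell+1$, and (19) gives $b^2\ge c\,p^{-\ell-1}p^\ell=c/p$. If $\ell$ is even, then $2j=\ell$, and
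$$b^2\ge c\,p^{-\ell}\,p^{2\ell-2\zeta}\,p^{2\zeta-\ell-1}=c/p.$$

It remains to treat $\zeta<1$. Here (18) with $l=1$ gives $t^2=O(1+p^{2\zeta-1})=o(p)$, and $r_1\to\infty$. Take $f=\sqrt{M_1}\,\mathcal Uu_1$, where $u_1$ is the first coordinate function. By invariance,
$$\mathbb E(W-1)Gu_1=\frac{x_1}{|x|}\,\mathbb E(W-1)Gz=x_1\cdot o(1).$$
Hence (6) gives $b^2=\{1+o(1)\}M_1x_1^2$, whose integral over the typical test points is at least $c/p$.

### D.4 Asymptotic Order for IMSE and Tuning

If $\zeta<\gamma$, then $n\lambda\to\infty$, and the theorem follows from (4) and D.3.

If $\zeta\ge\gamma$, apply D.2 with the larger parameter $\nu=Ap^{-\zeta'}$, where $\zeta'=\gamma-1/4$. The corresponding $G/t$ is within $o(1)$ of a polynomial of bounded degree whose norm is bounded below. By (16) and (19), $v\ge ct^2\ge cp^{\zeta'-1/2}$. Since $n\nu\to\infty$, Lemma 1(iii) bounds the variance below by $cp^{-3/4}$. □

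# E PROOF OF THEOREM 4

Let $f_\lambda(x)=\langle q_x,f\rangle$ and $u_x=Tq_x$. Then
$$\check f_\lambda(x)-f(x)=\langle\hat h_x-f,u_x\rangle_{\mathscr H}+\{f_\lambda(x)-f(x)\},\qquad\|f_\lambda-f\|^2\le\sup_{\mu>0}\frac{\mu\lambda^2}{(\mu+\lambda)^2}=\frac\lambda4.$$
By Lemma 1(i) and (9), the first term has second moment at most $2\max(1,\sigma^2)V_x/n$, where
$$V_x=\sup_{h\in\mathscr H}\Big\{2\langle q_x,h\rangle-\int w_xh^2d\pi-\|h\|_{\mathscr H}^2/n\Big\}.$$
Under (3), $V_x\le C_0\|q_x\|^2$. Since $\int\|q_x\|^2d\pi(x)\le d(\lambda)$, this proves (a).

For (b), condition on the ball $S$ of D.1. If $\pi(S)\ge\theta/2$, then (17) with parameter $1/n$ gives $V_x\le C\|q_x\|^2$. The complementary event has probability $O(1/N)$ by Chebyshev's inequality, and on it $V_x\le n\|u_x\|_{\mathscr H}^2\le n$. The IMSE is therefore $O\{\lambda+d(\lambda)/n+1/N\}$. Finally, $d(\lambda)\le1/\lambda$ because $\sum_j\mu_j\le1$. □

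# F PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Let $\mathbf K$ be the kernel matrix and $\hat T$ the empirical operator of the sample. We have $\langle\hat h,u\rangle_{\mathscr H}=\sum_ia_iy_i$, where $a=(\mathbf K+n\nu I)^{-1}(u(X_i))_{i\le n}$ minimizes
$$J(a)=n|a|^2+\nu^{-1}\Big\|u-\sum_ia_iK_{X_i}\Big\|_{\mathscr H}^2.$$
The minimum is $\langle u,(\hat T+\nu)^{-1}u\rangle_{\mathscr H}$. Taking $h=g$ in the empirical version of (9) gives $\mathbb EJ(a)\ge\langle u,g\rangle_{\mathscr H}$.

Compare $a$ with $a_i^0=g(X_i)/n$. We have $\mathbb En|a^0|^2=v$. The vector $\sum_ia_i^0K_{X_i}$ has mean $T_\omega g=u-\nu g$ and variance at most $v/n$. Therefore
$$\mathbb EJ(a^0)\le v+\nu\|g\|_{\mathscr H}^2+\frac v{n\nu}=\langle u,g\rangle_{\mathscr H}+\frac v{n\nu}.$$
Part (i) follows, since $\mathbb E(e^2\mid X_1,\dots,X_n)\le\max(\nu,\sigma^2/n)J(a)$ and $v\le\langle u,g\rangle_{\mathscr H}$.

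Because $J$ is quadratic with minimizer $a$,
$$\mathbb E\Big\{n|a-a^0|^2+\nu^{-1}\Big\|\sum_i(a_i-a_i^0)K_{X_i}\Big\|_{\mathscr H}^2\Big\}=\mathbb E\{J(a^0)-J(a)\}\le\frac v{n\nu}.$$
The triangle inequality now gives $\mathbb E\|\sum_ia_iK_{X_i}-T_\omega g\|_{\mathscr H}^2\le4v/n$, which implies (ii). When $n\nu\ge4$, it also gives $(\mathbb En|a|^2)^{1/2}\ge\sqrt v/2$. Part (iii) follows because $\operatorname{Var}(e)\ge\sigma^2\mathbb E|a|^2$ and, for a fixed sample, $|a|$ is nonincreasing in $\nu$. □

*Proof of Lemma 2.* Both $\int wgh\,d\pi+\lambda\langle g,h\rangle_{\mathscr H}$ and $\langle q_x,h\rangle+\lambda\langle q_x,h\rangle_{\mathscr H}$ equal $h(x)$. Subtracting gives (5). Taking $h=\psi$ in the first identity gives
$$(1+\lambda/\mu)\langle g,\psi\rangle=\psi(x)-\int(w-1)g\psi\,d\pi.$$
Since $b=-\lambda\mu^{-1/2}\langle g,\psi\rangle$, this proves (6).

Finally, take $h=g-q_x$. Then (5) and (7) give $\|h\|\le C\|g\|$. Rearranging (5) as
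$$\int wh^2d\pi+\lambda\|h\|_{\mathscr H}^2=-\int(w-1)q_xh\,d\pi$$
gives $c\|h\|\le C\|q_x\|$. The two norm bounds follow from the triangle inequality. □
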